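# Cutoff for Federated Client Participation with Unequal Availabilities and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning (FL), a client that has just trained must often rest for a prescribed number of rounds. Sun et al. modeled this rule by a Markov chain and bounded the error of FedAvg through its mixing time, which they left undetermined. We ask whether the population can remember its initial schedule for longer than its individual members would. We show that it cannot, for unequal availabilities and boundedly many separation levels proportional to the number of clients $N$. Under mild conditions the chain has total variation cutoff at $(\log N)/(2\gamma_*)$, where $\gamma_*$ is the explicit relaxation rate of the slowest single client. Under a common separation the slowest clients are the most available ones, and raising any separation delays the cutoff. We also find every client's participation frequency up to a relative error $\tilde O(N^{-1/2})$.

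## 1 Introduction

Production FL systems impose a minimum separation between two participations of a device in order to obtain differential privacy [2]. Sun et al. [1] described the resulting schedule by a Markov chain. Their guarantees for FedAvg depend on two features of this chain: the participation frequencies, which determine the bias, and the mixing time, which determines the step size and the rate. They conjectured that a larger separation shortens the mixing time. They also noted that their analysis of the frequencies does not cover client-specific separations.

When clients differ, they interact. A client's chance of being selected depends on the total weight of the eligible clients, and that weight depends on who was selected earlier. A group of highly available clients that returns from rest together delays everyone else, and those delays come back one separation later. Delayed feedback of this kind could sustain oscillations that no single client would show. This paper asks whether it does, and which clients determine the mixing time. Our contributions are as follows.

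1. We prove that the clients never synchronize, and that no collective mode decays more slowly than the slowest individual client.
2. We determine the participation frequencies under client-specific separations.
3. We prove cutoff at an explicit time. This time increases with every separation, opposite to the conjecture in [1].

To our knowledge, even the order of the mixing time was previously known only for identical clients. Appendix A discusses related work.

**Notations:** We write $[N]=\{1,\dots,N\}$, and $\tilde O$ hides powers of $\log N$. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and on the accuracy parameter $\epsilon$ introduced below. Throughout, $N$ is large.

## 2 Problem formulation

One client $X_t$ is selected in each round. This is the case $B=1$ of [1], and it also describes fixed groups that participate together. Client $i$ has an availability $p_i>0$ and a separation $R_i$. Only ratios of availabilities matter, so we normalize $\max_i p_i=1$.

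Client $i$ is *eligible* in round $t$ if it was not selected in rounds $t-R_i,\dots,t-1$. Let $W_t$ be the total availability of the eligible clients. Each eligible client $i$ is selected with probability $p_i/W_t$.

Put $R=\max_i R_i$. Then $Y_t=(X_{t-1},\dots,X_{t-R})$ is a Markov chain on the words that respect the separations. Let $P$ be its transition matrix and $\zeta$ a stationary law; Appendix E shows that $\zeta$ is unique. Let $\pi^i$ be the stationary probability of selecting $i$, and let
$$t_{\rm mix}(\delta)=\min\{t:\ \max_y\|P^t(y,\cdot)-\zeta\|_{TV}\le\delta\}.$$

**Assumption 1.** There is a constant $\kappa>0$ such that the $R_i$ take at most $1/\kappa$ distinct values, every $R_i\ge\kappa N$, and every set of $N-R$ clients has total availability at least $\kappa N$.

In particular $\kappa N\le W_t\le N$. The availabilities may all be distinct, and individual ones may be arbitrarily small.

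Define $w>0$ and $\theta_i$ by
$$\sum_{i=1}^N\frac{p_i}{w+R_ip_i}=1,\qquad \theta_i=\frac{R_ip_i}{w}.\tag{1}$$
Equation (1) gives $w=\sum_i p_i/(1+\theta_i)$ and $\sum_i 1/(1+\theta_i)\ge N-R$. Hence $\kappa N\le w\le N$.

## 3 Individual and collective relaxation rates

If $W_t$ were frozen at $w$, client $i$ would alternate between a rest of $R_i$ rounds and a geometric wait of mean $w/p_i$. The rate at which it would forget its phase comes from the following root (see Appendix B for the proof).

**Lemma 1.** For each $\theta>0$, the equation $z+\theta=\theta e^{-z}$ has exactly one root $z_\theta=-g+\mathrm i\nu$ with $\pi<\nu<2\pi$. The function $g=g(\theta)$ is a smooth decreasing bijection of $(0,\infty)$. Both $\nu$ and $\theta(e^g-1)/g$ increase with $\theta$, and $|z_\theta|^2>(1+\theta)g$.

Set $g(0)=\infty$ and define
$$\gamma_i=\frac{g(\theta_i)}{R_i},\qquad \gamma_*=\min_i\gamma_i .$$
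Assumption 1 gives $c/N\le\gamma_*\le C/N$.

In fact $W_t$ is not frozen, and its feedback creates further modes. Let
$$F_{a,r}(z)=1+a\int_0^re^{-zs}\,ds .$$
The modes of a client with selection rate $a$ and rest $r$ are the zeros of $F_{a,r}$. The collective modes turn out to be the zeros of a convex combination of the functions $1/F_{a,r}$. The next lemma locates both kinds at once (see Appendix B for the proof).

**Lemma 2.** Let $S\subset[0,\infty)\times(0,\infty)$ be compact, and suppose that $-\operatorname{Re}z<g(ar)/r$ for all $(a,r)\in S$. Then there is $\xi\in\mathbb C$ such that $\operatorname{Re}(\xi F_{a,r}(z))>0$ for all $(a,r)\in S$.

The numbers $1/F_{a,r}(z)$ therefore lie in one open half-plane, so no convex combination of them vanishes. Thus no collective mode decays more slowly than the slowest client.

## 4 Asymptotic bias under client-specific separations

Lemma 2 concerns small perturbations. The next theorem also excludes large oscillations (see Appendix D for the proof).

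**Theorem 1.** Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$.

(1) From every initial state, with probability at least $1-N^{-10}$,
$$|W_t-w|\le CNe^{-(1-\epsilon)\gamma_*t}+\tilde O(N^{3/4})\quad\text{for all }t\le N\log^2N .$$

(2) In stationarity, $\mathbb E(W_t-w)^2=\tilde O(N)$. Moreover, uniformly in $i$,
$$\pi^i=\frac{1+\tilde O(N^{-1/2})}{R_i+w/p_i}.$$

A server that knows the availabilities can therefore remove the bias through the separations alone. Suppose the $p_i$ take boundedly many values, all at least a constant $p_0$. Fix $b\in(0,p_0)$ and choose $R_i=\lfloor N(1-b/p_i)\rfloor$. Then $w=bN+O(1)$, so
$$\|\pi-\tfrac1N\mathbf 1\|_1=\tilde O(N^{-1/2}),$$
while at least $bN$ clients are eligible in every round.

## 5 Cutoff and its location

For a matching lower bound, the slowest clients must not be a few outliers.

**Assumption 2.** For every fixed $\epsilon>0$, there are $N^{1-o(1)}$ clients with $\gamma_i\le(1+\epsilon)\gamma_*$.

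This holds when there are boundedly many client types, each a positive fraction of the population. It also holds with high probability when the pairs $(p_i,R_i/N)$ are drawn independently from a fixed bounded law compatible with Assumption 1. Our main result is the following (see Appendix E for the proof).

**Theorem 2.** Let
$$t_*=\frac{\log N}{2\gamma_*}=\frac{\log N}{2}\,\max_i\frac{R_i}{g(\theta_i)},$$
and fix $\delta\in(0,1)$. Under Assumption 1, $t_{\rm mix}(\delta)\le(1+o(1))t_*$. If Assumption 2 also holds, then
$$t_{\rm mix}(\delta)=(1+o(1))\,t_* .$$

Raising any $R_j$ lowers $w$ and so raises every $\theta_i$. Hence $t_*$ is strictly increasing in each separation. In this range, the faster training observed in [1] for larger separations cannot be attributed to a smaller mixing time.

Among clients with the same separation, the slowest is the one with the largest $p_i$. Such a client is reselected soon after each rest, so its schedule is nearly periodic. Rarely available clients are not a bottleneck.

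As an example, let half of the clients have $(p_i,R_i)=(1,3N/4)$ and half have $(1/2,N/2)$. Then $w=N/4$ and participation is asymptotically uniform. The values of $\theta_i$ are $3$ and $1$, with $g(3)\approx0.635$ and $g(1)\approx1.53$. Cutoff occurs at about $0.59\,N\log N$ rounds.

## 6 Conclusion

Under minimum separation, the population forgets its initial schedule abruptly, at a time set by its slowest individual members. The interaction enters this time only through the scalar $w$. We have not treated freshly drawn batches with $B>1$, separations of order $o(N)$, or the width of the cutoff window.

## A Related work

**Caches.** With a common separation, the chain is a FIFO cache under independent requests, observed at its misses. Its stationary law then has a product form [3], and the formula for $\pi^i$ is a classical cache approximation [4, 5]. These works do not cover client-specific separations. The conductance bounds on cache mixing times in [6] exceed the number of states.

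**Card shuffles.** With identical clients, $Y_t$ is the list of the top $R$ cards in the bottom-$k$-to-top shuffle, where $k=N-R$. Goel [7] proved cutoff for this shuffle when $R\le\sqrt{(N\log N)/2}$. Jonasson [8] derived the single-card characteristic equation and proved the order $N\log N$ for $k$ proportional to $N$. In that setting $W_t$ is constant, so there is no feedback.

**Methods.** Our lower bound is Wilson's eigenfunction method [9], with several eigenvalues as in [8]. Lemma 7 conditions on other clients' trajectories, an idea used for the Thorp shuffle in [10] and combined with the entropy chain rule in [11]. Entropy Lyapunov functions for fluid models, as in Lemma 5, go back to Bramson [12].

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Put $\beta=2\pi-\nu\in(0,\pi)$ and $\varrho=\theta e^g$. The equation says $z_\theta+\theta=\varrho e^{\mathrm i\beta}$, that is,
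$$\varrho=\nu/\sin\beta,\qquad \theta-g=\nu\cot\beta .\tag{2}$$
Eliminating $g$ gives $\theta e^\theta=(\nu/\sin\beta)e^{\nu\cot\beta}$. As a function of $\beta$, the right side has logarithmic derivative $-[(1+\nu\cot\beta)^2+\nu^2]/\nu<0$ and falls from $\infty$ to $0$. So the root is unique and smooth in $\theta$, and $\nu$ increases.

If $g\le0$, then $|z_\theta+\theta|>\theta\ge\varrho$, which is impossible. Since $\varrho\ge\pi$, we have $g\to\infty$ as $\theta\to0$. As $\theta\to\infty$ we have $\beta\to0$, so $g<\theta$ and $\theta e^g\le\theta+2\pi$. Hence $g\to0$.

Next,
$$|z_\theta|^2=\varrho^2-\theta^2+2\theta g>\varrho^2(1-e^{-2g})=2\theta\varrho\sinh g .$$
Using also $|z_\theta|^2>g^2+9$ and $g^2/(1-e^{-2g})\le g^2+\frac12$, we get
$$\frac{g\theta\varrho}{|z_\theta|^2}\le\frac{3}{g^2+6},\qquad \Big(\frac{g\varrho}{|z_\theta|^2}\Big)^2\le\frac{g^2+1/2}{g^2+9}<\Big(\frac{g^2+3}{g^2+6}\Big)^2 .$$
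Therefore
$$|z_\theta|^2>(1+\theta)g\varrho>(1+\theta)g.\tag{3}$$

Implicit differentiation gives $z_\theta'=\mu\,(|z_\theta|^2+(1+\theta)z_\theta)$, where $\mu=\theta^{-1}|1+\theta+z_\theta|^{-2}$. So $g'<0$ by (3). Finally, (2) gives
$$1+\theta(e^g-1)/g=\nu\tan(\beta/2)/g .\tag{4}$$
The logarithmic derivative of the right side is $\mu\,(|z_\theta|^2/g-(1+\theta)\varrho)$, which is positive by (3). ∎

### B.2 Proof of Lemma 2

Note that $zF_{a,r}(z)=z+a-ae^{-zr}$. For real $z$ take $\xi=1$, and for $\operatorname{Re}z>0$ take $\xi=z$. For nonzero imaginary $z$ we have $\operatorname{Re}(zF_{a,r})\ge0$, with equality only where $F_{a,r}=1$. By compactness, $\xi=z+\eta$ then works for small $\eta>0$. By conjugation it remains to treat $z=-\gamma+\mathrm i\omega$ with $\gamma,\omega>0$.

For $r>0$ let $\theta(r)=g^{-1}(\gamma r)$ and $a(r)=\theta(r)/r$. The hypothesis says that $a<a(r)$ on $S$. Regard $\nu,\beta,\varrho$ as functions of $r$. By Lemma 1 and (4), $\beta$ increases with $r$, while
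$$a(r),\qquad a(r)(e^{\gamma r}-1),\qquad \nu\tan(\beta/2)/r\tag{5}$$
all decrease. Let $r_0$ solve $\nu(r_0)=\omega r_0$, and use the subscript $0$ for values at $r_0$. Thus $r_0z=z_{\theta_0}$.

Take $\alpha=\arg(1+\varrho_0e^{\mathrm i\beta_0})\in(0,\beta_0)$ and $\xi=e^{-\mathrm i\alpha}z$. Then
$$\operatorname{Re}(\xi F_{a,r})=c_0-a\Gamma(r),\qquad \Gamma(r)=e^{\gamma r}\cos(\omega r+\alpha)-\cos\alpha .$$
Here $c_0=\operatorname{Re}\xi$ is a positive multiple of $|z_{\theta_0}|^2-(1+\theta_0)g_0$, so $c_0>0$. The expression is affine in $a$. It therefore suffices to prove that
$$G(r):=c_0-a(r)\Gamma(r)\ge0\quad\text{for all }r>0.$$

Put
$$d=\beta_0-\alpha,\quad x=\omega(r-r_0),\quad y=\beta-\beta_0,\quad m=\tfrac{x+y}2,\quad n=\tfrac{x-y}2,\quad h(\beta)=\tfrac{\sin\beta}{2\pi-\beta}.$$
The numbers $x$ and $y$ have the same sign. On $(0,\pi)$ we have $h\le0.22$ and $|h'|\le1/\pi$. The angle $d=\arg(\varrho_0+e^{\mathrm i\beta_0})$ is acute and satisfies $\sin d=h(\beta_0)\sin\alpha$. Hence $d<0.23$ and
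$$|h(\beta)\sin\alpha-\sin d|\le|y|/\pi .\tag{6}$$
Since $r(z+a(r))=\varrho e^{\mathrm i\beta}+\mathrm i(x+y)$ and $\omega r+\alpha=2\pi+x-d$,
$$\frac{rG(r)}{2\varrho}=m\,h(\beta)\sin\alpha-\sin m\,\sin(d-n).\tag{7}$$

We claim that
$$|x|\le2\pi/3\quad\text{implies}\quad|y|\le|x|/2 .\tag{8}$$
By (5), the ratio $\tan(\beta/2)/\tan(\beta_0/2)$ lies between $1$ and $\omega r/\nu$. Apply the map $s\mapsto|s-1|/(s+1)$ and write $\bar\beta=(\beta+\beta_0)/2$. This gives
$$\frac{\sin(|y|/2)}{\sin\bar\beta}\le\frac{|x|+|y|}{4\pi+x-2\bar\beta}.$$
On $[0,\pi]$ we have $2\bar\beta+7\sin\bar\beta<10.43<10\pi/3$. So $7\sin(|y|/2)-|y|\le|x|$. The left side is concave in $|y|\in[0,\pi]$ and exceeds $2\pi/3$ at both $\pi/3$ and $\pi$. Thus $|y|<\pi/3$, where the left side is at least $2|y|$. This proves (8).

*Case I: $0\le x\le d$.* Here $y/2\le n\le d$, so
$$0\le\sin(d-n)\le\sin d-n\cos d\le\sin d-y/\pi .$$
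Now (6) and (7) give $G\ge0$.

*Case II: $x\ge d$.* We have $G(r)\ge c_0-a(r)(e^{\gamma r}-1)-a(r)(1-\cos\alpha)$. The right side increases with $r$ by (5). At $x=d$ it equals $G$, which is nonnegative by Case I.

*Case III: $-2\pi/3\le x<0$.* Let $s=|m|$. By (8), $s\le\pi/2$, $|y|\le2s/3$ and $s/3\le|n|\le\pi/3$. By (6) and (7), it suffices to show
$$\frac{\sin s}{s}\,\sin\Big(d+\frac s3\Big)\ge\min\Big\{0.22,\ \sin d+\frac{2s}{3\pi}\Big\}.$$
For $s\ge0.8$, the left side is at least $(\sin0.8)/\pi>0.22$. For $s\le0.8$, it is at least $(1-s^2/6)(\sin d+0.29s)\ge\sin d+0.22s$, and $0.22>2/(3\pi)$.

*Case IV: $x\le-2\pi/3$.* We show that $\Gamma\le0$. We have $\Gamma(0)=0$, $\Gamma'(0)=-c_0<0$, and
$$\Gamma'(r)=|z|e^{\gamma r}\cos\big(\omega r+\alpha+\arg(\gamma+\mathrm i\omega)\big).$$
In this range the angle stays in $(0,2\pi)$, so $\Gamma$ first decreases and then possibly increases. It is enough to check $x=-2\pi/3$. There $r\ge r_0/3$, so $\Gamma\le-\frac12e^{g_0/3}-\cos\alpha$. This is negative if $\cos\alpha\ge0$. Otherwise put $s=-\cos\alpha\le-\cos\beta_0$. Then $g_0\ge3s$ by (2), and $e^s\ge2s$ finishes the proof. ∎

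## C Intermediate lemmas

Fix $\epsilon\in(0,1)$ and set
$$\gamma=(1-\epsilon)\gamma_*,\qquad L=\lceil\epsilon N\log N\rceil,\qquad T=\lceil N\log^2N\rceil .$$
Until Section E.2, all times are at most $T$. Let $\mathcal F_s$ be the history before round $s$.

We use two standard facts. The first is Freedman's inequality [13]: a martingale started at $0$, with increments bounded by $b$ and predictable variance at most $v$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v+2bx)}$. For the second, let $Q\propto f$ and $Q'\propto f'$, where both total masses lie in $[\kappa N,N]$. Then
$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')\le C\operatorname{Var}_{Q'}(f/f')\le\frac CN\sum\frac{(f-f')^2}{f'}.\tag{9}$$

### C.1 Rounding the availabilities

Sort the clients of each separation level by $\sqrt{p_i}$. Cut them greedily into maximal runs, called *classes*, subject to
$$(\text{size})\times(\text{range of }\sqrt{p_i})\le\eta:=\log^{-2}N .$$
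Class $k\in[K]$ has size $n_k$, separation $\bar R_k$ and largest availability $\bar p_k$.

Suppose class $k$ is not the last of its level. By maximality, $\sqrt p$ increases by more than $\eta/(n_k+1)$ from its first member to the first member of the next class. Summing these increases and using Cauchy–Schwarz gives the first two bounds below. The third follows from the defining constraint.
$$\Lambda:=\sum_k\frac1{n_k}=\tilde O(1),\qquad K\le\sqrt{N\Lambda},\qquad \sum_k\sum_{i\in k}\frac{(\bar p_k-p_i)^2}{\bar p_k}\le C\eta .\tag{10}$$

The *rounded chain* gives every member of class $k$ the availability $\bar p_k$. By (9), (10) and Pinsker's inequality, the two chains have path laws within $o(1)$ in total variation over $O(N\log N)$ rounds, from any common start.

Let $\bar w$ solve (1) for the rounded availabilities. On $[\kappa N,N]$, the left side of (1) has derivative of order $-1/N$ in $w$, and $O(1/N)$ in each $p_i$. So (10) gives $\bar w=w+O(\sqrt N)$. Put $a_k=\bar p_k/\bar w$. Each availability moves by $o(1)$ and $1/g$ is continuous on $[0,\infty)$. Hence $g(a_k\bar R_k)/\bar R_k\ge(1-o(1))\gamma_*$ for all $k$.

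### C.2 The linearized equation

Equip $\mathbb R^K$ with the inner product $\langle x,y\rangle=\sum_kx(k)y(k)/n_k$ and its norm $\|\cdot\|$. Note that $|\bar p^{\top}x|\le\sqrt N\|x\|$. For random vectors put
$$\|x\|_2=(\mathbb E\|x\|^2)^{1/2},\qquad \|x\|_{\rm wk}=\sup_{\|y\|\le1}(\mathbb E\langle y,x\rangle^2)^{1/2},$$
where $y$ is deterministic. For a sequence $(x_s)$, define the window sum
$$(\Sigma x)_t(k)=\sum_{s=t-\bar R_k}^{t-1}x_s(k).$$

Let $Z_s$ be the class of $X_s$. We call $(Z_s)$ the *pattern*. With $e_k$ the coordinate vectors, the numbers of eligible clients in the classes form the vector $U_t=n-(\Sigma e_Z)_t$. It lies in the convex set
$$\mathcal D=\Big\{0\le v\le n:\ \sum_kv(k)\ge N-R\Big\}.$$

Define $q(v)(k)=\bar p_kv(k)/\bar p^{\top}v$. For the rounded chain, $\mathbb E[e_{Z_s}\mid\mathcal F_s]=q(U_s)$. For the original chain, (10) shows that this holds up to $O(1/N)$ in norm.

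Let $u(k)=n_k/(1+a_k\bar R_k)$ and $\phi=q(u)$. Then $\bar p^{\top}u=\bar w$ and $u(k)=n_k-\bar R_k\phi(k)$. The Jacobian of $q$ at $u$ is $J=\operatorname{diag}(a)-\phi a^{\top}$. Since $\bar p^{\top}v\ge\kappa N$ on $\mathcal D$, differentiation gives
$$\|Dq(v)\|\le C/N,\qquad\|Dq(v)-J\|\le CN^{-3/2}\|v-u\|\qquad(v\in\mathcal D).\tag{11}$$

**Lemma 3.** Let $|\cdot|$ be any of the three norms above. There are constants $\delta_0,C>0$ with the following property. Suppose $|x_s|\le M$ for $t_0-2R\le s<t_0$, and
$$|x_t+(\Sigma Jx)_t|\le\delta_0\max_{t-2R\le s<t}|x_s|+b\qquad(t_0\le t\le t_1).$$
Then $|x_t|\le C(Me^{-\gamma(t-t_0)}+b)$ for $t_0\le t\le t_1$. The same holds for scalar sequences, with $a_k\sum_{s=t-\bar R_k}^{t-1}x_s$ in place of $(\Sigma Jx)_t$.

*Proof.* Let $H(\lambda)$ be the diagonal matrix with entries $H_k=\sum_{j=1}^{\bar R_k}\lambda^j$. Put $\Delta_k=1+a_kH_k$ and $\gamma'=(1-\epsilon/2)\gamma_*$. We first show that $(I+HJ)^{-1}$ is uniformly bounded on $|\lambda|\le e^{\gamma'}$.

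We have $I+HJ=\operatorname{diag}(\Delta)-H\phi a^{\top}$. By the Sherman–Morrison formula, it suffices to bound all $|\Delta_k|$ and $|\sum_k\phi(k)/\Delta_k|$ from below. Write $\lambda=e^{-z/N}$ with $|\operatorname{Im}z|\le\pi N$. Then $|H_k|\le CN/(1+|z|)$, which settles large $|z|$. For bounded $z$,
$$\Delta_k=F_{Na_k,\bar R_k/N}(z)+O(1/N).$$
If the lower bounds failed, we could pass to a subsequence along which $z\to z_\infty$ and $N\gamma_*\to\gamma_\infty>0$. Apply Lemma 2 at $z_\infty$ to
$$S=\{(a,r)\in[0,1/\kappa]\times[\kappa,1]:\ g(ar)/r\ge(1-\epsilon/4)\gamma_\infty\}.$$
For large $N$ and all $k$, it gives $\operatorname{Re}(\xi\Delta_k)\ge c$ and hence $\operatorname{Re}(\bar\xi/\Delta_k)\ge c$. This is a contradiction.

Now write
$$(I+HJ)^{-1}=\sum_{j\ge0}\rho_j\lambda^j=I-HJ+(HJ)^2(I+HJ)^{-1}.$$
On $|\lambda|=e^{\gamma'}$ we have $\|HJ\|\le C/(1+N|\arg\lambda|)$. Cauchy's formula gives $\|\rho_j\|\le CN^{-1}e^{-\gamma'j}$ for $j\ge1$. So $\sum_j\|\rho_j\|e^{\gamma j}\le C_1$ for a constant $C_1$.

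Let $f_t$ be $x_t+(\Sigma Jx)_t$ with the terms $s<t_0$ removed. These terms total $O(M)$ and occur only for $t<t_0+R$. Then $x_t=\sum_{s=t_0}^t\rho_{t-s}f_s$. Put $\psi_t=Me^{-\gamma(t-t_0)}+b$. If $|x_s|\le C\psi_s$ for all $s<t$, then
$$|x_t|\le C_1(C_2+\delta_0e^{2\gamma R}C)\psi_t$$
for a constant $C_2$. The induction closes when $\delta_0$ is small and $C$ is large. The scalar case is the same, with $1/\Delta_k$ as the inverse. ∎

### C.3 Global stability

**Lemma 4.** Fix a set of $m\ge\log^3N$ clients in one class $k$. With probability at least $1-N^{-10}$, at least $cm$ of them are eligible in every round of $[R,T]$.

*Proof.* By Freedman's inequality, with that probability, the number of selections from the set exceeds its compensator by at most $C\sqrt m\log N=o(m)$ on every interval of length at most $R$.

Fix $t$, and let $m_s$ count the members not selected in $[t-\bar R_k,s)$. Only these can be eligible in round $s\le t$. So over $\lfloor\kappa N/2\rfloor$ rounds, $m_s$ loses at most $m_s/2+o(m)$. After $O(1)$ such stretches we get $m_t\ge cm$, and these members are all eligible in round $t$. ∎

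**Lemma 5.** For either chain and every initial state, there is an event $\mathcal G$ of probability at least $1-N^{-10}$ on which
$$\|U_t-u\|\le C\sqrt Ne^{-\gamma t}+\tilde O(N^{1/4})\qquad(t\le T).$$

*Proof.* We compare with a deterministic recursion. Put $\varphi_s=e_{Z_s}$ for $s<0$. For $t\ge0$ put $v_t=n-(\Sigma\varphi)_t$ and $\varphi_t=q(v_t)$. Then
$$v_{t+1}=v_t-\varphi_t+\psi_t,\qquad\text{where }\psi_t(k)=\varphi_{t-\bar R_k}(k).$$
By induction, $v_t\in\mathcal D$ and $\varphi_t\le v_t/(\kappa N)$. Iterating over $\bar R_k$ rounds gives $v_t(k)\ge(1-1/(\kappa N))^Rn_k\ge cn_k$ for $t\ge R$. So for $t\ge2R$, the numbers $\varphi_t(k)$, $\psi_t(k)$ and $\phi(k)$ are all of order $\bar p_kn_k/N$.

Consider an entropy in which each class is weighted by its availability:
$$V_t=\sum_k\bar p_k\Big[v_t(k)+v_t(k)\log\frac{\varphi_t(k)}{\phi(k)}+\sum_{s=t-\bar R_k}^{t-1}\varphi_s(k)\log\frac{\varphi_s(k)}{\phi(k)}\Big].$$
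For $t\ge2R$ we have $|V_t|\le CN$. The function $v\mapsto\sum_k\bar p_kv(k)\log(q(v)(k)/\phi(k))$ has partial derivatives $\bar p_k\log(q(v)(k)/\phi(k))$, and its Hessian is at most $\operatorname{diag}(\bar p_k/v(k))$. Hence
$$V_{t+1}-V_t\le-\sum_k\bar p_k\Big[\psi_t\log\frac{\psi_t}{\varphi_t}-\psi_t+\varphi_t\Big](k)+C\|\psi_t-\varphi_t\|^2 .$$
The bracket is at least $(\psi_t-\varphi_t)^2/(2\max\{\psi_t,\varphi_t\})$. So $V_{t+1}-V_t\le-cN\|v_{t+1}-v_t\|^2$, and
$$\sum_{t\ge2R}\|v_{t+1}-v_t\|^2\le C .$$

Let $j$ be a large constant. On one of the first $j$ blocks of length $3R$ after time $2R$, the vector $v_t$ varies by at most $C\sqrt{N/j}$. In the last $2R$ rounds of this block, with $\omega_t=\bar p^{\top}v_t$,
$$v_t(k)(1+\bar R_k\bar p_k/\omega_t)=n_k+f(k),\qquad\|f\|\le C\sqrt{N/j}.$$
Multiply by $\bar p_k/(\omega_t+\bar R_k\bar p_k)$ and sum over $k$. This shows that $\omega_t$ solves the rounded version of (1) up to $O(j^{-1/2})$. Hence $|\omega_t-\bar w|\le CN/\sqrt j$, and then $\|v_t-u\|\le C\sqrt{N/j}$.

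We return to the chain. Let $\chi_s=e_{Z_s}-\mathbb E[e_{Z_s}\mid\mathcal F_s]$ for $s\ge0$, and $\chi_s=0$ for $s<0$. Let $\mathcal G$ be the event that $|(\Sigma\chi)_t(k)|\le C\sqrt{n_k}\log N$ for all $t\le T$ and all $k$. Freedman's inequality gives the stated probability.

On $\mathcal G$ we have $\|(\Sigma\chi)_t\|=\tilde O(N^{1/4})$ by (10). Gronwall's inequality and (11) give $\|U_t-v_t\|\le e^{Ct/N}\tilde O(N^{1/4})$. So $x_t=U_t-u$ has norm at most $C\sqrt{N/j}$ during the $2R$ rounds found above. Also, for $t\ge R$, (11) gives
$$x_t+(\Sigma Jx)_t=-(\Sigma\chi)_t+O\Big(1+N^{-1/2}\max_{t-R\le s<t}\|x_s\|^2\Big).\tag{12}$$
For $j$ large, the conclusion of Lemma 3 up to round $t-1$ keeps the quadratic term small enough for its hypothesis to hold in round $t$. Induction proves the bound after the block. At the earlier times, which are $O(N)$, it follows from $\|x_t\|\le\sqrt N$. ∎

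## D Proof of Theorem 1

By (10), $W_t-w=\bar p^{\top}(U_t-u)+O(\sqrt N)$. So part (1) follows from Lemma 5.

For part (2), start the chain from $\zeta$. Martingale increments are orthogonal and $\mathbb P(Z_s=k\mid\mathcal F_s)\le Cn_k/N$. Hence $\|(\Sigma\chi)_t\|_{\rm wk}\le C$. For $t\ge T/2$, Lemma 5 shows that the remainder in (12) is $\tilde O(1)$ in $\|\cdot\|_2$. Lemma 3 in the weak norm gives $\|U_T-u\|_{\rm wk}=\tilde O(1)$. Therefore $\mathbb E(W_T-w)^2=\tilde O(N)$.

In stationarity, client $i$ is eligible with probability $1-R_i\pi^i$. Thus
$$\pi^i=\mathbb E\Big[\frac{p_i}{W_t}\mathbf 1\{i\text{ eligible}\}\Big]=\frac{p_i}{w}\Big(1-R_i\pi^i+\tilde O(N^{-1/2})\Big).$$
Solving for $\pi^i$ completes the proof. ∎

## E Proof of Theorem 2

### E.1 Upper bound

We work with the rounded chain. Its last $R$ pattern letters form a Markov chain. Let $\tau=\lceil(\log N)/(2\gamma)\rceil$.

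**Lemma 6.** For any two initial states, the laws of the last $R$ pattern letters at time $\tau+5L$ are within $o(1)$ in total variation.

*Proof.* Couple two patterns $Z,Z'$ maximally in each round. Put
$$\sigma_s=e_{Z_s}-e_{Z_s'},\qquad D_t=U_t-U_t'=-(\Sigma\sigma)_t,\qquad d_s=q(U_s)-q(U_s').$$
Given the past, $\sigma_s(k)$ equals $\operatorname{sign}d_s(k)$ with probability $|d_s(k)|$, and is zero otherwise. For $t\ge L$, Lemma 5 and (11) give
$$D_t+(\Sigma JD)_t=-(\Sigma(\sigma-d))_t+E_t,\qquad\|E_t\|_2\le N^{-c}\max_{t-R\le s<t}\|D_s\|_2+N^{-1}.\tag{13}$$

*Step 1: decay at the sharp rate.* By orthogonality, Cauchy–Schwarz and (11),
$$\|(\Sigma(\sigma-d))_t\|_2^2\le\sum_{s=t-R}^{t-1}\sum_k\frac{\mathbb E|d_s(k)|}{n_k}\le C\sqrt\Lambda\max_{t-R\le s<t}\|D_s\|_2 .\tag{14}$$
The square root of this bound is at most $\frac{\delta_0}2\max_s\|D_s\|_2+C\sqrt\Lambda$. Lemma 3 therefore gives
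$$\|D_t\|_2=\tilde O(1)\qquad(t\ge\tau+L).\tag{15}$$

*Step 2: discrepancies cancel.* Let $M_t=|D_t|+(\Sigma|\sigma|)_t$, with absolute values taken entrywise. Let $b_t=N^{-1}\max_{t\le s<t+R}(\mathbb E(\bar p^{\top}D_s)^2)^{1/2}$. We claim that
$$\mathbb EM_{t+R}(k)^2\le(1-c)\,\mathbb EM_t(k)^2+C(n_k^2b_t^2+n_kb_t).\tag{16}$$

View $M_t(k)$ as a number of signed tokens. There are $|D_t(k)|$ *free* tokens, with the sign of $D_t(k)$. There is one *resting* token for each nonzero $\sigma_s(k)$ in the window, with that sign. The signs sum to zero. We have
$$d_s(k)=\frac{\bar p_kD_s(k)-q(U_s')(k)\,\bar p^{\top}D_s}{\bar p^{\top}U_s}.$$
Using extra randomness, we can therefore split the event $\sigma_s(k)\ne0$ into two kinds of events:

- A *move* sends a free token to rest. For each free token, its probability is at most $1/(\kappa N)$.
- A *birth* creates a free token and a resting token of opposite signs. Its probability is at most $Cn_k|\bar p^{\top}D_s|/N^2$.

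After this, any token whose rest has ended becomes free, and free tokens of opposite signs cancel in pairs.

Match the tokens present at time $t$ in pairs of opposite sign. With probability at least $(1-2/(\kappa N))^R\ge c$, neither token of a given pair moves in the next $R$ rounds. In that case at least one of them is cancelled, since they cannot both be free at time $t+R$. So the number $A\le M_t(k)$ of survivors satisfies
$$\mathbb EA^2\le\mathbb E[M_t(k)A]\le(1-c)\,\mathbb EM_t(k)^2.$$
Splitting the number of births into its compensator and a martingale bounds its second moment by $C(n_k^2b_t^2+n_kb_t)$. Since $M_{t+R}(k)$ is at most $A$ plus twice the number of births, (16) follows.

*Step 3: two applications of (16).* Lemma 5 gives $b_t\le N^{-c}$ for $t\ge L$, and always $M_t(k)\le3n_k$. Iterating (16) gives $\mathbb EM_s(k)^2\le N^{-c}n_k^2$ for $s\ge2L$. Hence $\mathbb E|d_s(k)|\le N^{-1-c}n_k$.

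The vector $\sigma_s$ has at most two nonzero entries. So for $t\ge2L+R$,
$$\mathbb E\langle y,(\Sigma(\sigma-d))_t\rangle^2\le2\sum_{s=t-R}^{t-1}\sum_k\mathbb E|d_s(k)|\frac{y(k)^2}{n_k^2}\le N^{-c}\|y\|^2 .$$
Apply Lemma 3 in the weak norm from time $\tau+2L$, using (13) and (15). For $t\ge\tau+3L$ it gives $\|D_t\|_{\rm wk}\le N^{-c}$, and so $b_t\le N^{-1/2-c}$.

Now divide (16) by $n_k$ and sum over $k$. Since $K=\tilde O(\sqrt N)$,
$$\|M_{t+R}\|_2^2\le(1-c)\|M_t\|_2^2+N^{-c}\qquad(t\ge\tau+3L).$$
At these times $\|M_t\|_2=\tilde O(1)$. Indeed, write $|\sigma|=|d|+(|\sigma|-|d|)$, and use (11), (15) and the estimate in (14). Iterating gives $\|M_{t'}\|_2\le N^{-c}$ at $t'=\tau+4L$.

*Step 4: matching the next $R$ letters.* Condition on both histories up to $t'$. With probability $1-o(1)$ they satisfy $\|M_{t'}\|\le N^{-c}$. If both histories are continued by the same word, their eligible counts differ entrywise by at most $M_{t'}$. This difference is zero for classes with $n_k<\log^3N$, and $o(n_k)$ for the others.

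Stop the continuation if, in the first copy, some class with $n_k\ge\log^3N$ has fewer than $cn_k$ eligible members. By Lemma 4 this has overall probability $o(1)$. Before stopping, (9) bounds the relative entropy between the two laws of the next letter by $C\|M_{t'}\|^2/N$. So the two stopped words of length at most $R$ have relative entropy $o(1)$. Pinsker's inequality proves the claim at time $t'+R$. The Markov property extends it to time $\tau+5L$. ∎

The *position* of client $i$ at time $t$ is the round of its selection in $[t-R_i,t)$, or the symbol $*$ if it is eligible. The last $R$ pattern letters determine the multiset of positions in each class.

**Lemma 7.** At time $t=\tau+5L$, from any initial state, the joint law of the pattern and the positions changes by $o(1)$ in total variation if the positions are permuted uniformly within each class.

*Proof.* Given the pattern, the classes evolve independently. In each of its rounds, a class selects an eligible member uniformly. Call class $k$ small if $n_k<\log^4N$, and large otherwise.

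*Small classes.* By (10), these contain $\tilde O(1)$ clients in total. Take two members of one class. In any $R$ rounds, with conditional probability at least $c$, neither is selected, and then both are eligible. So with probability $1-N^{-c}$ they are eligible together in some round before $t$.

Exchanging their selections from the first such round onward preserves the law of the trajectory, keeps the pattern, and swaps their final positions. Thus a transposition changes the joint law by at most $N^{-c}$. Every permutation within the small classes is a product of $\tilde O(1)$ transpositions, so it changes the law by $o(1)$.

*Large classes.* Use Lemma 4 and restart the clock at round $R$. We may then assume that each large class starts with at least $\log^3N$ eligible members, and that $t\ge\tau+4L$. Order each class with its initially eligible members last.

Fix a client $i$ in class $k$. Let $S$ consist of $i$ and the members after it, and let $m=|S|$. Let $\mathcal H$ record the pattern and the trajectories of the members before $i$. For $j\in S$, let $\mu_j$ be the law of the final position of $j$ given $\mathcal H$. The average $\bar\mu=m^{-1}\sum_{j\in S}\mu_j$ is the law of a uniform element of the remaining multiset of positions.

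By the chain rule and convexity, the expected relative entropy from uniform arrangements, given the pattern, is at most $\sum_i\mathbb E\,\mathrm{KL}(\mu_i\|\bar\mu)$. If $m\le\log^3N$, all of $S$ is initially eligible, and the term vanishes by symmetry.

Suppose $m>\log^3N$. Let $U_s^S$ be the number of eligible members of $S$. Put $h_s=1/U_s^S$ if $X_s\in S$, and $h_s=0$ otherwise. When $U_s^S>0$ we have $\mathbb E[h_s\mid\mathcal F_s]=\bar p_k/W_s$. While $U_s^S\ge cm$, the centered increments are $O(1/m)$, and their predictable variance over $R$ rounds is $O(1/m)$. So Lemmas 4 and 5 and Freedman's inequality give, with probability $1-O(N^{-10})$,
$$U_s^S\ge cm,\qquad\sum_{s\in I}(h_s-a_k)=o(1).\tag{17}$$
This holds uniformly over rounds $s$, and intervals $I$ of length at most $R$, from time $L-2R$ up to time $t$. The event (17) is $\mathcal H$-measurable.

Given $\mathcal H$, each round belonging to $S$ is filled by a uniform eligible member of $S$. Hence $y_s^j=\mathbb P(j\text{ is eligible in round }s\mid\mathcal H)$ satisfies
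$$y_s^j=1-\sum_{r=s-\bar R_k}^{s-1}h_ry_r^j\qquad(s\ge R).$$
The average of $y_s^j$ over $j\in S$ is $U_s^S/m$. So $x_s=y_s^i-U_s^S/m$ solves the homogeneous version of this equation. In particular,
$$|x_{s+1}-x_s|\le h_s|x_s|+h_{s-\bar R_k}|x_{s-\bar R_k}|.$$
On (17), summation by parts then gives
$$\Big|x_s+a_k\sum_{r=s-\bar R_k}^{s-1}x_r\Big|\le o(1)\max_{s-2R\le r<s}|x_r|\qquad(s\ge L).$$
The scalar case of Lemma 3 yields $|x_s|\le Ce^{-\gamma(s-L)}$.

Every value of $\mu_i/\bar\mu-1$ equals $mx_s/U_s^S$ for some $s\in[t-R,t]$. So on (17),
$$\mathrm{KL}(\mu_i\|\bar\mu)\le Ce^{-2\gamma(t-L)}\le N^{-1-c}.$$
Off that event it is at most $\log N$. The sum of the expectations over $i$ is $o(1)$, and Pinsker's inequality finishes the proof. ∎

By Lemmas 6 and 7, the laws of the positions at time $\tau+5L$ from any two starts are within $o(1)$. The positions determine the law of all later selections, so the same is true of $Y_{\tau+6L}$. By Section C.1 it also holds for the original chain. Hence $\zeta$ is unique and $t_{\rm mix}(\delta)\le\tau+6L$. Since $\gamma_*$ is of order $1/N$ and $\epsilon$ is arbitrary, the upper bound follows.

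### E.2 Lower bound

Run the original chain from $\zeta$, and let $S=\{i:\gamma_i\le(1+\epsilon)\gamma_*\}$. For $i\in S$ we have $|z_{\theta_i}|\le C$. Put $\lambda_i=\exp(z_{\theta_i}/R_i)$, so that $|\lambda_i|=e^{-\gamma_i}$.

Let $\ell_i(y)$ be the number of rounds that client $i$ must still rest in state $y$. Put $\psi_i(y)=\lambda_i^{-\ell_i(y)}$, so that $1\le|\psi_i|\le C$. While $i$ rests, $\psi_i(Y_{s+1})=\lambda_i\psi_i(Y_s)$. When $i$ is eligible, $\psi_i(Y_s)=1$, and the equation for $z_{\theta_i}$ gives
$$\mathbb E[\psi_i(Y_{s+1})\mid\mathcal F_s]=1+\frac{w}{W_s}\frac{z_{\theta_i}}{R_i}=\lambda_i+O\Big(\frac{1+|W_s-w|}{N^2}\Big).$$

Take complex numbers $b_i$ of modulus one, possibly depending on $Y_0$, and let $\Psi_b=\sum_{i\in S}b_i\psi_i$. Then
$$\Psi_b(Y_t)-\sum_{i\in S}b_i\lambda_i^t\psi_i(Y_0)=\sum_{s=0}^{t-1}\sum_{i\in S}b_i\lambda_i^{t-s-1}\big(\psi_i(Y_{s+1})-\lambda_i\psi_i(Y_s)\big).$$
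Only one client is selected per round, so the martingale part of the $s$-th term is $O(e^{-\gamma_*(t-s)})$. By Theorem 1, the conditional mean of that term has $L^1$ norm $\tilde O(N^{-1/2})e^{-\gamma_*(t-s)}$. Hence, uniformly in $t$ and $b$,
$$\mathbb E\Big|\Psi_b(Y_t)-\sum_{i\in S}b_i\lambda_i^t\psi_i(Y_0)\Big|=\tilde O(\sqrt N).\tag{18}$$
Letting $t\to\infty$ shows that $\mathbb E_\zeta|\Psi_b|=\tilde O(\sqrt N)$ for every deterministic $b$.

Now take $t=\lfloor(1-\epsilon)t_*\rfloor$. Choose $b=b(Y_0)$ so that every $b_i\lambda_i^t\psi_i(Y_0)$ is positive. By Assumption 2, the sum of these terms is at least
$$|S|\,e^{-(1+\epsilon)\gamma_*t}\ge N^{1/2+\epsilon^2/2-o(1)}.$$
Let $A_y=\{|\Psi_{b(y)}|\ge N^{1/2+\epsilon^2/4}\}$. Markov's inequality gives $\zeta(A_y)=o(1)$ uniformly in $y$. On the other hand, (18) gives $\sum_y\zeta(y)P^t(y,A_y)=1-o(1)$. So the distance from stationarity at time $t$ tends to one, and $t_{\rm mix}(\delta)\ge(1-\epsilon)t_*$ for large $N$. ∎
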